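\documentclass[preprint,12pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}^{\dagger}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}

\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{Long-Time Accuracy of Surrogate Yau--Yau Filters: Linearity, Lifetime, and Repair}
\author{Claude}
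\date{Autonomous unpublished manuscript}

\begin{abstract}
The Yau--Yau filter alternates an explicit observation update with the solution operator of a forward Kolmogorov equation on a ball in $\R^n$. This operator is linear, but the neural operator filter replaces it by a nonlinear network. We ask what is lost by giving up linearity when the one-step $L^2$ accuracy $\eps$ is held fixed. We prove that every linear surrogate reproduces the exact Yau--Yau density with expected error $O(\eps)$ uniformly in time. No positivity, clipping, restart, finite rank or observability is needed, so plain spectral Yau--Yau filters converge uniformly in time. A nonlinear surrogate of the same accuracy can fail permanently, even if it preserves positivity. For sub-Gaussian observation increments and a nondegenerate sensor, its worst-case lifetime is $\exp(\Theta(\eps^{-4/(n+5)}))$ steps. Clipping and then adding a floor of size $\eps$ restores the time-uniform bound for every surrogate. The proof for linear surrogates is a multiscale analysis based on Cartan's estimate.
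\end{abstract}

\begin{keyword}
Nonlinear filtering \sep Yau--Yau filter \sep Neural operator \sep Spectral method \sep Time-uniform approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}
A recursive filter is meant to run for as long as data arrive. Its numerical errors are fed back at every step, so a small one-step error is useful only if it stays small under iteration. In the Yau--Yau filter \cite{yau2008}, the only object that must be approximated is the solution operator $\G$ of a forward Kolmogorov equation (FKE), which does not depend on the observations.

Existing approximations of $\G$ fall into two classes. Spectral methods \cite{luo2013,dong2021} expand the density in a fixed basis. They are linear, but their output can change sign. The neural operator filter (NOF) of Jiao, Chen and Yau \cite{jiao2026} uses a Fourier neural operator \cite{li2021}, which is nonlinear. The analyses in these papers, like the probabilistic analysis in \cite{sun2024}, concern a fixed time interval. In particular, the bound in \cite{jiao2026} multiplies the operator error $\eps$ by an exponential of the discrete total variation of the observation path. It therefore certifies $O(\log(1/\eps))$ steps, and it treats linear and nonlinear approximations alike. We ask whether the two classes really are alike: \emph{what does it cost to approximate the linear operator $\G$ by a nonlinear map?}

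Time-uniform error bounds are known for many approximate filters that remain probability measures. Classical results use Hilbert's projective metric or mixing of the signal \cite{atar1997,legland2004,chigansky2007}; see also \cite{cohen2023}. Recently, Gonz\'alez et al.\ \cite{gonzalez2026} obtained a long-time $O(\eps)$ bound for misspecified Markov kernels under a contraction condition. Del Moral and Gerber \cite{delmoral2026} obtained an $O(\eps\log(1/\eps))$ bound on noncompact spaces when the local errors of the normalized measures are at most $\eps$. Neither applies here. A large observation increment can amplify an $L^2$ error until the density changes sign or has zero mass, and over a long horizon such increments are certain to occur. The same obstruction prevents a direct use of perturbation theory for random products with a uniformly invariant cone or splitting \cite{ruelle1979,crimmins2019}.

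Our contributions are the following.
\begin{itemize}
\item Every linear surrogate has error $O(\eps)$ uniformly in time (Theorem \ref{thm:linear}). To our knowledge, this gives the first time-uniform convergence theorem for unmodified, sign-changing spectral Yau--Yau filters (Corollary \ref{cor:spectral}).
\item Every nonlinear surrogate has error $O(\eps)$ for $\exp(c\eps^{-4/(n+5)})$ steps. A positivity-preserving network with two ReLU channels fails permanently within $\exp(C\eps^{-4/(n+5)})$ steps (Theorem \ref{thm:life}). Long-time failure also occurs with $\tanh$ activation (Corollary \ref{cor:open}).
\item Clipping alone does not prevent this failure, but clipping followed by a small floor does (Theorem \ref{thm:floor}).
\end{itemize}

The proof of Theorem \ref{thm:linear} borrows several ideas. The induction on scales follows Fr\"ohlich and Spencer \cite{frohlich1983}, with a hierarchy of isolated defects as in G\'acs \cite{gacs2001}. The use of Cartan's estimate in the random variables comes from Bourgain's work on Wegner estimates \cite{bourgain2009}; see also \cite{kruger2010}. Our gluing lemma is an elementary relative of the avalanche principle \cite{goldstein2001}. The floor is analogous to defensive mixtures in importance sampling \cite{hesterberg1995}.

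Section 2 fixes the model, and Section 3 describes the surrogate filters. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are collected in the Appendix.

\textbf{Mathematical Notations:}
$B=B_R$ is the open ball of radius $R$ about the origin of $\R^n$. For functions on $B$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product, and $\int$ is the integral over $B$. We write $t_+=\max\{t,0\}$ and
\[
\alpha=\frac{n+5}{2},\qquad \rho(x)=c_R(R^2-|x|^2),\quad\text{where $c_R>0$ is such that }\|\rho\|=1.
\]
Positive constants $c,C,\eps_0$ may depend on the model, the radius, the time step, the initial density and the constants in the assumptions. They never depend on the step number, on $\eps$ or on the surrogate. Throughout, $0<\eps\le\eps_0$ with $\eps_0$ sufficiently small.

\section{Basic concepts and Preliminaries}
We consider the time-invariant system
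\begin{equation}
dx(t)=f(x(t))\,dt+dW(t),\qquad dy(t)=h(x(t))\,dt+dV(t).
\end{equation}
Here $f:\R^n\to\R^n$ and $h:\R^n\to\R^m$ are smooth, the signal does not explode, and $W,V$ are standard Brownian motions, independent of each other and of $x(0)$. Fix a step $\tau>0$. The observation increments are
\[
\eta_k=y(k\tau)-y((k-1)\tau)=b_k+\xi_k,\qquad b_k=\int_{(k-1)\tau}^{k\tau}h(x(t))\,dt,
\]
where the $\xi_k$ are independent $\mathcal N(0,\tau I_m)$ vectors, independent of $(b_k)$.

As in \cite{jiao2026}, let $\G:L^2(B)\to L^2(B)$ be the time-$\tau$ solution operator of the FKE
\begin{equation}\label{eq:fke}
\partial_tu=\tfrac12\Delta u-f\cdot\nabla u-\big(\nabla\cdot f+\tfrac12|h|^2\big)u\ \text{ in }B,\qquad u=0\ \text{ on }\partial B.
\end{equation}
Given a nonzero $u_0\ge0$ in $L^2(B)$, the exact Yau--Yau filter is
\begin{equation}\label{eq:exact}
u_k=\ee^{\eta_k\cdot h}\,\G u_{k-1}.
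\end{equation}

Each result below says which of the following assumptions it uses.
\begin{itemize}
\item[(A1)] $\sup_k\E|b_k|^p<\infty$ for every $p\ge1$.
\item[(A2)] Either the $|b_k|$ are bounded by a constant, or $|\PP(U\cap U')-\PP(U)\PP(U')|\le CL^{-8}$ for all $k,L\ge1$, $U\in\sigma(b_t:t\le k)$ and $U'\in\sigma(b_t:t\ge k+L)$.
\item[(A3)] There are a unit vector $\omega_*\in\R^m$ and finitely many points $x^{(i)}\in\partial B$ such that
\[
s(x):=\max_{\bar B}(\omega_*\cdot h)-\omega_*\cdot h(x)\ \ge\ c\big(\rho(x)+\min_i|x-x^{(i)}|^2\big),\qquad x\in\bar B.
\]
\item[(A4)] $\sup_k\E\exp(c|b_k|^2)<\infty$ for some $c>0$.
\end{itemize}
Assumption (A3) says that one linear combination of the sensor components attains its maximum only on the boundary, and nondegenerately. If $h$ is bounded, then (A1), (A2) and (A4) hold for every signal.

\section{Surrogate-based filter algorithms}
\subsection{Surrogates and their error}
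An \emph{$\eps$-surrogate} is a Borel map $\cS:L^2(B)\to L^2(B)$ such that
\begin{equation}\label{eq:surrogate}
\|\cS u-\G u\|\le\eps\|u\|\qquad\text{for all }u.
\end{equation}
The corresponding filter and its error are
\begin{equation}\label{eq:approx}
\hat u_0=u_0,\qquad \hat u_k=\ee^{\eta_k\cdot h}\,\cS\hat u_{k-1},\qquad
\Err_k=\min\bigg\{1,\ \Big\|\frac{\hat u_k}{\int\hat u_k}-\frac{u_k}{\int u_k}\Big\|_{L^1(B)}\bigg\},
\end{equation}
with $\Err_k=1$ if $\int\hat u_k=0$. The NOF rescales its input before calling the network. This is covered, because \eqref{eq:surrogate} passes from $\cS$ to $u\mapsto a(u)\cS(u/a(u))$ for any nonzero Borel scalar $a(u)$.

\subsection{Three constructions}
\textbf{Spectral surrogates.} Let $\Pi_N$ be the orthogonal projection onto the first $N$ elements of an orthonormal basis of $L^2(B)$. Solving the FKE off-line for each basis function and projecting on-line gives the linear surrogate $\G\Pi_N$. Storing the solutions in the same basis gives $\Pi_N\G\Pi_N$.

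\textbf{A two-channel network.} For smooth $\beta,\psi\ge0$ with $\|\beta\|,\|\psi\|\le\eps/2$, put
\begin{equation}\label{eq:relu}
\cS_{\beta,\psi}u=\big(\G u-\|u\|\beta\big)_+-\big(-\G u-\|u\|\beta\big)_++\|u\|\psi .
\end{equation}
On inputs of unit norm, this is a neural operator with one hidden layer, the exact integral kernel and small bias functions. It is Lipschitz and preserves positivity. It is an $\eps$-surrogate because $|\cS_{\beta,\psi}u-\G u|\le\|u\|(\beta+\psi)$.

\textbf{A floored surrogate.} Given any $\eps$-surrogate $\cS$, put
\begin{equation}\label{eq:floor}
\cS^+u=(\cS u)_++\eps\|u\|\rho .
\end{equation}
Algorithm \ref{alg} states the resulting filter. It requires no retraining.

\begin{algorithm}\small
\caption{Surrogate filter with a floor}\label{alg}
\textbf{Input:} Surrogate $\cS$, error bound $\eps$, initial density $\hat u_0=u_0$.\\
\textbf{Output:} Normalized densities $\hat u_k/\int\hat u_k$.
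\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE Predict: $w\leftarrow\cS\hat u_{k-1}$.
\STATE Clip and add the floor: $w\leftarrow w_++\eps\|\hat u_{k-1}\|\rho$.
\STATE Update: $\hat u_k\leftarrow\ee^{\eta_k\cdot h}w$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theory}
We first show that all surrogates behave alike while the increments are of moderate size. We then study what happens after a large increment, for linear, nonlinear and floored surrogates in turn.

\subsection{Stability under moderate increments}
The amplification caused by an update is governed by
\[
A(\eta)=\int M_\eta\rho^2\in(0,1],\qquad M_\eta=\exp\Big(\eta\cdot h-\max_{\bar B}\eta\cdot h\Big).
\]
The first part of the following lemma is standard. Both parts are proved in Appendix \ref{pf:kernel}.

\begin{lem}\label{lem:kernel}
\begin{enumerate}[(i)]
\item We have $\G u=\rho\,\cK u$, where $\cK u(x)=\int\kappa(x,x')\rho(x')u(x')\,dx'$. The kernel $\kappa$ is continuous on $\bar B\times\bar B$ and takes values in $[\kappa_-,\kappa_+]$ for some $0<\kappa_-<\kappa_+$.
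\item $A(\eta)\ge c(1+|\eta|)^{-\alpha}$ for all $\eta$. Under (A3), $A(r\omega_*)\le Cr^{-\alpha}$ for all $r>0$.
\end{enumerate}
\end{lem}

In particular, (A1) implies
\begin{equation}\label{eq:moments}
\sup_k\E\,A(\eta_k)^{-p}<\infty\qquad\text{for every }p\ge1 .
\end{equation}

We record the exact prediction and the surrogate error separately. Let $X=C(\bar B)\times L^2(B)$, with norm $\|(\varphi,\chi)\|_X=\max\{\|\varphi\|_\infty,\|\chi\|\}$, and set
\[
z_k=(\varphi_k,\chi_k)=\big(\cK\hat u_k,\ \eps^{-1/2}(\cS\hat u_k-\G\hat u_k)\big)\in X .
\]
Thus $\cS\hat u_k=\rho\varphi_k+\sqrt\eps\,\chi_k$. With $q=\kappa_+/\kappa_-$, define the closed convex cones
\[
\cC_a=\{z=(\varphi,\chi):\|z\|_X\le a\min\varphi\},\qquad \cC=\cC_{4q}.
\]
A superscript $\times$ removes the origin, and $\pm\cC^\times$ means $\cC^\times\cup(-\cC^\times)$. We call $\eta$ \emph{moderate} if
\[
\delta(\eta):=\sqrt{\eps/A(\eta)}\ \le\ \delta_0:=\min\{1/(20q^2),\ \kappa_-/5\}.
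\]

\begin{prop}\label{prop:path}
Let $\lambda=(q-1)/(q+1)$ and let $\cS$ be any $\eps$-surrogate. Then $z_0\in\cC_{2q}^\times$. If $0\le j<k$, $z_j\in\pm\cC^\times$ and $\eta_{j+1},\dots,\eta_k$ are moderate, then
\begin{equation}\label{eq:path}
\Err_k\le C\lambda^{k-j}1_{\{j>0\}}+C\eps\sum_{t=j+1}^k\lambda^{k-t}A(\eta_t)^{-2}.
\end{equation}
Consequently, under (A1),
\begin{equation}\label{eq:reduction}
\sup_k\E\,\Err_k\le C\eps+\sup_j\PP(z_j\notin\pm\cC^\times).
\end{equation}
\end{prop}
The proof is in Appendix \ref{pf:path}. Long-time accuracy thus depends on whether the state returns to the cone after a large increment has expelled it.

\subsection{Time-uniform accuracy of linear surrogates}
Our main result is that linearity forces such a return (proof in Appendix \ref{pf:linear}).

\begin{thm}\label{thm:linear}
Assume (A1) and (A2). For every linear $\eps$-surrogate,
\[
\sup_{k\ge1}\E\,\Err_k\le C\eps .
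\]
\end{thm}

The mechanism is as follows. A long stretch of moderate increments acts almost as a rank-one operator. The effect of a burst of large increments between two such stretches is therefore described by a single number. By linearity, this number is an entire function of the burst, and it is not small when the burst is replaced by zero. It is then unlikely to be extremely small for the actual burst. Further bursts can interrupt the recovery, so the argument is repeated on increasing time scales.

\begin{cor}\label{cor:spectral}
Assume (A1) and (A2), and let $\cS_N$ be $\G\Pi_N$ or $\Pi_N\G\Pi_N$ for any orthonormal basis. For all large $N$,
\[
\sup_{k\ge1}\E\,\Err_k\le C\|\cS_N-\G\|_{L^2\to L^2},
\]
and the right-hand side tends to zero. For orthogonal polynomials ordered by degree, it decays faster than every power of $1/N$.
\end{cor}
Indeed, $\G$ is compact, so $\cS_N\to\G$ in operator norm. Its kernel is smooth on $\bar B\times\bar B$, so polynomials approximate it faster than every power of their degree.

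\begin{rem}
Consider $\cS=\G+\eps\langle\rho,\cdot\rangle\psi$ with $\|\psi\|=1$. If $\int\psi=0$, then $\Err_1\ge c\eps$ for $\eta_1$ near zero, so the order $\eps$ is optimal. If $\psi$ is a negative constant, then $\cS u_0<0$ near $\partial B$. Under (A3), $\int\hat u_1$ then changes sign along the ray $\eta_1=r\omega_*$. Linear filters can therefore lose positivity completely. The zeros of the mass are the reason for capping the error in \eqref{eq:approx}.
\end{rem}

\subsection{Lifetime of nonlinear surrogates}
Without linearity the conclusion of Theorem \ref{thm:linear} is false, and we can say when it breaks down (proof in Appendix \ref{pf:life}).

\begin{thm}\label{thm:life}
Assume (A1).
\begin{enumerate}[(i)]
\item Every $\eps$-surrogate satisfies
\[
\E\,\Err_k\le C\eps+\sum_{t=1}^k\PP\big(|\eta_t|>c\,\eps^{-2/(n+5)}\big).
\]
In particular, under (A4), $\E\,\Err_k\le C\eps$ for all $k\le\exp(c\,\eps^{-4/(n+5)})$.
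\item Under (A3), there is an $\eps$-surrogate $\cS_{\beta,\psi}$ of the form \eqref{eq:relu} such that
\[
\PP(\Err_k=1)\ge1-C\eps\qquad\text{for all }k\ge\exp(C\eps^{-4/(n+5)}).
\]
Almost surely, $\hat u_k$ is a multiple of $\ee^{\eta_k\cdot h}\psi$ for all sufficiently large $k$.
\end{enumerate}
\end{thm}

In part (ii), one burst pushes the density so close to the absorbing boundary that both ReLU channels switch off. The bias $\psi$ then keeps them off. The long-time failure survives small changes of the network (proof in Appendix \ref{pf:open}).

\begin{cor}\label{cor:open}
Assume (A1) and (A3). For each $\eps\le\eps_0$ there are $\eps'>0$ and $k_0<\infty$ with the following property. If a Borel map $\cS'$ satisfies $\|\cS'u-\cS_{\beta,\psi}u\|\le\eps'\|u\|$ for all $u$, then its filter has $\PP(\Err_k=1)\ge1-C\eps$ for all $k\ge k_0$. In particular, this happens for a $2\eps$-surrogate given on unit inputs by a neural operator with one hidden $\tanh$ layer.
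\end{cor}

\subsection{Time-uniform accuracy with a floor}
The network in Theorem \ref{thm:life}(ii) already preserves positivity, so clipping cannot repair it. The floor does (proof in Appendix \ref{pf:floor}).

\begin{thm}\label{thm:floor}
Assume (A1). For every $\eps$-surrogate, Algorithm \ref{alg} satisfies $\sup_{k\ge1}\E\,\Err_k\le C\eps$.
\end{thm}

\section{Examples}
We check the assumptions for some standard models. No simulations are used.

\begin{exmp}[Cubic sensor]
Let $h(x)=(x_1^3,\dots,x_n^3)$ on $\bar B$, and let $\omega_*=e_1$ be the first coordinate vector. Then
\[
s(x)=R^3-x_1^3\ge\tfrac34R^2(R-x_1)=\tfrac38R\big(R^2-|x|^2+|x-Re_1|^2\big),
\]
so (A3) holds. If the sensor saturates outside $B$, all four assumptions hold. The worst-case lifetime is then $\exp(\Theta(\eps^{-2/3}))$ for $n=1$ and $\exp(\Theta(\eps^{-4/7}))$ for $n=2$.
\end{exmp}

\begin{exmp}[Stable linear drift]
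Let $f$ be linear with a Hurwitz matrix, let $x(0)$ be Gaussian, and let $h$ grow polynomially. The signal has bounded moments of every order. Its Gaussian transition laws from $x$ and $x'$ at a time $t\ge\tau$ differ by at most $C\ee^{-ct}|x-x'|$ in total variation. Hence (A1) and (A2) hold, and Theorems \ref{thm:linear}, \ref{thm:life}(ii) and \ref{thm:floor} apply to the unsaturated cubic sensor. For a nonzero linear sensor, (A3) and (A4) hold as well. The separation between linear and nonlinear surrogates therefore occurs, with the sharp lifetime, already in the Kalman--Bucy model.
\end{exmp}

The two experiments in \cite{jiao2026} combine unsaturated cubic sensors with unstable drifts. Those signals eventually leave every ball, and (A1) fails for them.

\section{Conclusion}
Linear and nonlinear approximations of the FKE operator with the same accuracy can behave differently over long horizons. A linear one is accurate uniformly in time, even if it loses positivity. A nonlinear one is accurate for a stretched-exponential time and may then fail permanently, unless a safeguard such as the floor is added.

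Our errors are measured against the exact Yau--Yau filter at fixed $R$ and $\tau$. They exclude the errors of truncation and time discretization, and we have not tracked how the constants depend on $R$ and $\tau$. Condition \eqref{eq:surrogate} is stronger than a small training loss. The failing network is a worst case, and we do not claim that training produces it.

\appendix
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\section{Proofs}
We use two classical results.

\emph{Birkhoff's theorem} \cite{birkhoff1957}. Let $\preceq$ be the order defined by a closed convex pointed cone in a Banach space. Hilbert's metric on the nonzero elements of the cone is
\[
d(z,z')=\inf\{\log(a'/a):\ a,a'>0,\ az\preceq z'\preceq a'z\}.
\]
A linear map that sends these elements into a subset of diameter $\Delta_0<\infty$ contracts $d$ by the factor $\tanh(\Delta_0/4)$. For positive functions, $d(\varphi,\varphi')$ is the oscillation of $\log(\varphi/\varphi')$.

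\emph{Cartan's estimate} \cite[Chapter I, Theorem 11]{levin}. Let $\Phi$ be entire with $\Phi(0)=1$, and let $r>0$ and $0<t<1$. In the disc $|\zeta|\le r$, outside discs whose radii sum to at most $4tr$,
\[
\log|\Phi(\zeta)|\ge-\Big(2+\log\frac{3\ee}{2t}\Big)\log\max_{|\zeta'|\le2\ee r}|\Phi(\zeta')|.
\]

\subsection{Proof of Lemma \ref{lem:kernel}}\label{pf:kernel}
(i) For $t>0$, the Green function $g_t(x,x')$ of \eqref{eq:fke} is smooth on $\bar B\times\bar B$ and vanishes when either variable is on $\partial B$. Hence $\kappa_t(x,x')=g_t(x,x')/(\rho(x)\rho(x'))$ extends continuously to $\bar B\times\bar B$. The strong maximum principle and Hopf's lemma, applied to \eqref{eq:fke} and its adjoint, give $\kappa_t>0$ when at least one variable is interior. Therefore
\[
\kappa(x,x'):=\kappa_\tau(x,x')=\int\kappa_{\tau/2}(x,x'')\,\kappa_{\tau/2}(x'',x')\,\rho(x'')^2\,dx''
\]
is positive on the whole compact set $\bar B\times\bar B$.

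(ii) Write $\eta=r\omega$ with $|\omega|=1$. For the lower bound we may assume that $r$ is large. Let $x_*$ maximize $\omega\cdot h$ on $\bar B$, and put $s_\omega=\omega\cdot h(x_*)-\omega\cdot h$, so that $M_\eta=\ee^{-rs_\omega}$.

If $x_*$ is interior, then $s_\omega\le C|x-x_*|^2$. On the ball with centre $(1-r^{-1/2})x_*$ and radius $Rr^{-1/2}/2$, we have $rs_\omega\le C$ and $\rho\ge cr^{-1/2}$. Hence $A(\eta)\ge cr^{-1-n/2}\ge cr^{-\alpha}$.

If $|x_*|=R$, the gradient of $\omega\cdot h$ at $x_*$ is a bounded multiple of $x_*$. Since
\[
2x_*\cdot(x_*-x)=R^2-|x|^2+|x-x_*|^2,
\]
Taylor's formula gives $s_\omega\le C(\rho+|x-x_*|^2)$. Consider the set where $1/r\le R-|x|\le2/r$ and $x/|x|$ is within $r^{-1/2}$ of $x_*/R$. It has volume at least $cr^{-(n+1)/2}$, and on it $rs_\omega\le C$ and $\rho\ge c/r$. Again $A(\eta)\ge cr^{-\alpha}$.

For the upper bound, write $x=(R-t)\sigma$ with $|\sigma|=1$. Then $|R\sigma-x^{(i)}|\le2|x-x^{(i)}|$, so (A3) gives
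\[
A(r\omega_*)\le C\int_0^Rt^2\ee^{-crt}dt\ \sum_i\int_{S^{n-1}}\ee^{-cr|R\sigma-x^{(i)}|^2}d\sigma\le Cr^{-3}r^{-(n-1)/2}=Cr^{-\alpha}.
\]
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:path}}\label{pf:path}
\noindent\textbf{Step 1: One step of the recursion.}
For a linear operator $E$ on $L^2(B)$ of norm at most $\eps$, define a linear operator on $X$ by
\begin{equation}\label{eq:T}
T_\eta(\varphi,\chi)=(\cK w,\ \eps^{-1/2}Ew),\qquad w=\ee^{\eta\cdot h}(\rho\varphi+\sqrt\eps\,\chi).
\end{equation}
If $\cS$ is linear, then $z_k=T_{\eta_k}z_{k-1}$ with $E=\cS-\G$. In general the same identity holds with an operator $E$ depending on $\hat u_k$, because \eqref{eq:surrogate} provides one of rank at most one with $E\hat u_k=\cS\hat u_k-\G\hat u_k$.

Let $\mu_\eta$ be the probability measure with density $M_\eta\rho^2/A(\eta)$, and put $\cK_\eta\varphi=\int\kappa(\cdot,x')\varphi(x')\,\mu_\eta(dx')$. Write $T_\eta(\varphi,\chi)=\big(\int\ee^{\eta\cdot h}\rho^2\big)(\varphi',\chi')$. Since $M_\eta\le1$ and $\|M_\eta\rho\|\le A(\eta)^{1/2}$, we obtain, with $\delta=\delta(\eta)$,
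\begin{equation}\label{eq:onestep}
\|\varphi'-\cK_\eta\varphi\|_\infty\le\kappa_+\delta\|\chi\|,\qquad \|\chi'\|\le\delta\|\varphi\|_\infty+\delta^2\|\chi\| .
\end{equation}
If $(\varphi,\chi)\in\cC^\times$ and $\delta\le\delta_0$, then $\kappa_+\delta\|\chi\|\le\frac15\kappa_-\min\varphi$. Therefore
\begin{equation}\label{eq:onestep2}
\tfrac45\kappa_-\,\mu_\eta(\varphi)\le\varphi'\le\tfrac65\kappa_+\,\mu_\eta(\varphi),\qquad\|\chi'\|\le8q\delta\min\varphi .
\end{equation}
Since $\delta\le\kappa_-/5$, it follows that
\begin{equation}\label{eq:cone}
T_\eta\cC^\times\subset\cC_{2q}^\times\qquad\text{for every moderate }\eta .
\end{equation}
Also $\kappa_-\langle\rho,u_0\rangle\le\varphi_0\le\kappa_+\langle\rho,u_0\rangle$ and $\|\chi_0\|\le\sqrt\eps\|u_0\|$, so $z_0\in\cC_{2q}^\times$.

\medskip\noindent\textbf{Step 2: Comparison with the exact filter.}
By \eqref{eq:cone}, the states $z_j,\dots,z_k$ all lie in $\cC^\times$ or all lie in $-\cC^\times$. The sign does not affect $\Err_k$, so we treat the first case. Put
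\[
A_t=A(\eta_t),\qquad \sigma_t=\frac{\|\chi_t\|}{\min\varphi_t},\qquad H_t=\operatorname{osc}\log\frac{\varphi_t}{\cK u_t}.
\]
For $j\le t\le k$, both $\sigma_t$ and $H_t$ are bounded by a constant. Moreover $H_0=0$ and $\sigma_0\le C\sqrt\eps$.

The function $\cK u_t$ is a positive multiple of $\cK_{\eta_t}\cK u_{t-1}$. The image of the nonnegative functions under $\cK_\eta$ has diameter at most $2\log q$, so $\cK_\eta$ contracts Hilbert's metric by $\tanh(\frac12\log q)=\lambda$. In \eqref{eq:onestep}, the relative difference between $\varphi'$ and $\cK_\eta\varphi$ is at most $q\delta\|\chi\|/\min\varphi\le1/5$. Using $\delta(\eta_t)\le\sqrt\eps/A_t$, we obtain for $j<t\le k$
\begin{equation}\label{eq:rec}
\sigma_t\le C\sqrt\eps/A_t,\qquad H_t\le\lambda H_{t-1}+C\sqrt\eps\,\sigma_{t-1}/A_t .
\end{equation}

Up to positive factors, $\hat u_k=M_{\eta_k}(\rho\varphi_{k-1}+\sqrt\eps\chi_{k-1})$ and $u_k=M_{\eta_k}\rho\,\cK u_{k-1}$. Since $\int M_{\eta_k}\rho\ge cA_k$, a suitable multiple of $\hat u_k$ lies within $L^1$ distance
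\[
\theta=CH_{k-1}+C\sqrt\eps\,\sigma_{k-1}/A_k
\]
of the probability density $u_k/\int u_k$. If $\theta\le1/2$, normalization increases this distance to at most $2\theta/(1-\theta)$. In all cases $\Err_k\le4\theta$. Iterating \eqref{eq:rec} and using $(A_tA_{t-1})^{-1}\le A_t^{-2}+A_{t-1}^{-2}$ gives \eqref{eq:path}.

For \eqref{eq:reduction}, take $j=\max\{0,k-\lceil\log\eps/\log\lambda\rceil\}$. By \eqref{eq:moments}, each increment fails to be moderate with probability at most $C\eps^2$, and the right-hand side of \eqref{eq:path} has expectation at most $C\eps$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:linear}}\label{pf:linear}
By \eqref{eq:reduction}, it suffices to prove $\PP(z_k\notin\pm\cC^\times)\le C\eps$ for all $k\ge1$. In the bounded case of (A2) we condition on $(b_t)$. A bounded deterministic sequence satisfies (A1) and the mixing bound with uniform constants, so we may assume the mixing bound. It passes to $(\eta_t)$: given $(b_t)$, events of disjoint time windows are independent, and their conditional probabilities are $[0,1]$-valued functions of the $b_t$ in those windows.

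For $z=(\varphi,\chi)$, let $\ell(z)=\varphi(0)$ and $\bar z=z/\ell(z)$, and put $\one=(1,0)$. For $t\ge1$, let $T_t=T_{\eta_t}$ with $E=\cS-\G$. For $t\le0$, let $T_tz=\ell(z)\bar z_0$. These added operators fix $z_0$, preserve $\ell$, have norm at most $2q$, and map $\cC^\times$ into $\cC^\times_{2q}$. For an interval of integers $I=\{t,\dots,t'\}$, put $P_I=T_{t'}\cdots T_t$. From now on $d$ is Hilbert's metric of $\cC$.

\medskip\noindent\textbf{Step 1: Geometry of the cone.}
On $\cC$ we have $\ell(z)\le\|z\|_X\le4q\,\ell(z)$. If $z\in\cC_a^\times$ with $a\le3q$, the first component of $\bar z$ is at least $1/(3q)$. Substitution in the definition of the cones gives
\begin{equation}\label{eq:margin}
\bar z+w\in\cC_{a'}^\times\qquad\text{if }a<a'\le4q\text{ and }\|w\|_X\le\frac{a'-a}{15q^2}.
\end{equation}
In particular, $\cC$ contains the ball of radius $c_q=1/(15q)$ about $\bar z$ whenever $z\in\cC^\times_{3q}$. We claim that
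\begin{equation}\label{eq:metric}
\|\bar z-\bar z'\|_X\le8q\,d(z,z')\ \text{ on }\cC^\times,\qquad d(z,z')\le\frac2{c_q}\|\bar z-\bar z'\|_X\ \text{ on }\cC_{3q}^\times .
\end{equation}
If $a\bar z\preceq\bar z'\preceq a'\bar z$, then $a\le1\le a'$ and $\|\bar z'-a\bar z\|_X\le4q(1-a)$. Hence $\|\bar z'-\bar z\|_X\le8q(1-a)\le8q\log(a'/a)$, which is the first inequality. For the second, put $t=\|\bar z-\bar z'\|_X/c_q$. The balls above give $\bar z'\preceq(1+t)\bar z$ and $\bar z\preceq(1+t)\bar z'$. This proves \eqref{eq:metric}, and shows that $\cC_{3q}^\times$ has finite diameter $\Delta_0$.

Call a linear functional $\phi$ a \emph{weight} if $\phi\ge0$ on $\cC$ and $\phi(\one)=1$. The same balls show that every weight satisfies
\begin{equation}\label{eq:weight}
\|\phi\|\le1/c_q,\qquad \phi(z)\ge c_q\,\ell(z)\quad\text{for }z\in\cC_{3q}.
\end{equation}

\medskip\noindent\textbf{Step 2: Gluing across an arbitrary operator.}

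\begin{lem}\label{lem:glue}
Let the linear operators $Q_1,Q_2$ map $\cC^\times$ into subsets of $\cC^\times$ of diameter at most $\vartheta$. Put $v_i=\overline{Q_i\one}$ and $\phi=\ell\circ Q_2/\ell(Q_2\one)$. If $P$ is a bounded linear operator with $\phi(Pv_1)\ne0$, then for every $z\in\cC^\times$,
\[
Q_2PQ_1z=\ell(Q_2\one)\,\ell(Q_1z)\,\phi(Pv_1)\,(v_2+w),\qquad\|w\|_X\le\frac{C\vartheta\|P\|}{|\phi(Pv_1)|}.
\]
\end{lem}
\textit{Proof.} Normalize $\ell(Q_2\one)=1$. The functional $\phi$ is a weight. For $z\in\cC^\times$ we have $Q_2z=\phi(z)\overline{Q_2z}$, so \eqref{eq:metric} and \eqref{eq:weight} give $\|Q_2z-\phi(z)v_2\|_X\le C\vartheta\|z\|_X$. Any $z\in X$ is the difference of $z+\|z\|_X\one/c_q$ and $\|z\|_X\one/c_q$, both of which lie in $\cC$. The estimate therefore holds on all of $X$, with a larger constant. For $z\in\cC^\times$ we also have $\|\overline{Q_1z}-v_1\|_X\le C\vartheta$. Together these give $\|Q_2P\overline{Q_1z}-\phi(Pv_1)v_2\|_X\le C\vartheta\|P\|$.
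\hfill$\square$

\medskip\noindent\textbf{Step 3: A small-ball estimate.}

\begin{lem}\label{lem:small}
Let $L$ exceed a sufficiently large constant, and let $1\le|I|\le13L$. Fix a weight $\phi$, a vector $v\in\cC$ with $\ell(v)=1$, and values $|b_t|\le L^{1/10}$ for $t\in I$, $t\ge1$. With probability at least $1-\exp(-cL^{1/10})$ over the noise in $I$,
\begin{equation}\label{eq:small}
\|P_I\|\le\exp(L^{5/4})\qquad\text{and}\qquad|\phi(P_Iv)|\ge\exp(-L^{5/4}).
\end{equation}
\end{lem}
\textit{Proof.} Collect the increments with $t\in I$, $t\ge1$, into a vector $\eta=b+\xi\in\R^N$. By \eqref{eq:T}, each $T_{\eta_t}$ is an entire function of $\eta_t\in\mathbb C^m$, with norm at most $C\ee^{C|\eta_t|}$ uniformly in $\eps$ and $E$. Here we use that $E$ is a fixed linear operator. Thus $Z(\eta)=\phi(P_Iv)$ is entire, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:growth}
|Z(\eta)|+\|P_I\|\le\exp\big(CL+C\sqrt L\,|\eta|\big),\qquad\eta\in\mathbb C^N .
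\end{equation}
The zero increment is moderate. By \eqref{eq:onestep2}, at $\eta=0$ every factor of $P_I$ maps $\cC$ into $\cC_{2q}$ and multiplies $\ell$ by at least a positive constant. With \eqref{eq:weight}, this gives $Z(0)\ge\ee^{-CL}$. The case $N=0$ is now settled, so let $N\ge1$.

Put $\bar r=8L^{3/5}$. Then $|b|\le\bar r/2$, and $|\xi|\le\bar r/2$ unless some $|\xi_t|$ exceeds $L^{1/10}$. Hence $\PP(|\eta|>\bar r)\le\exp(-cL^{1/5})$. When $|\eta|\le\bar r$, \eqref{eq:growth} gives $\|P_I\|\le\exp(CL^{11/10})$.

Condition on $\omega=\eta/|\eta|$. Apply Cartan's estimate to $\Phi(\zeta)=Z(\zeta\omega)/Z(0)$, with radius $\bar r$ and $t=\exp(-L^{1/10})$. On the disc of radius $2\ee\bar r$ we have $\log|\Phi|\le CL^{11/10}$. Therefore
\[
|Z(r\omega)|\ge\exp(-CL^{6/5})\ge\exp(-L^{5/4})
\]
for all $r\in[0,\bar r]$ outside a set of length at most $8\bar r\exp(-L^{1/10})$.

The conditional density $p(r)$ of $|\eta|$ is proportional to $r^{N-1}\exp(-|r\omega-b|^2/2\tau)$. Its logarithmic derivative is at least $-3\bar r/\tau$ on $(0,2\bar r]$. For $r\le\bar r$ it follows that $1\ge p(r)\int_0^{\bar r}\ee^{-3\bar rr'/\tau}dr'$, so $p(r)\le C\bar r$. The exceptional set thus has conditional probability at most $C\bar r^2\exp(-L^{1/10})$.
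\hfill$\square$

\medskip\noindent\textbf{Step 4: The hierarchy of defects.}
Let $L_0=1/\eps$ and $L_{j+1}=L_j^{3/2}$. Call an interval $I$ \emph{admissible} if $P_I\one\neq0$ and one of $\pm P_I$ maps $\cC$ into $\cC$.

Define an event $\Omega_j(t)$ as follows. Consider all triples of consecutive nonempty intervals $I_1,I,I_2$ in $[t-L_{j+1},t+L_{j+1}]$ such that $I_1,I_2$ are admissible and $|I|\le13L_j$. The event requires that every such triple satisfy \eqref{eq:small} with
\[
L=L_j,\qquad v=\overline{P_{I_1}\one},\qquad\phi=\ell\circ P_{I_2}/\ell(P_{I_2}\one).
\]
For a fixed triple, admissibility, $v$ and $\phi$ do not depend on the noise in $I$. We may therefore condition on all other variables and apply Lemma \ref{lem:small}. There are at most $(3L_{j+1})^4$ triples. By (A1), the probability that $|b_{t'}|>L_j^{1/10}$ somewhere in the window is at most $CL_j^{-7}$. Hence $\PP(\Omega_j(t)^c)\le CL_j^{-7}$.

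Let $D_0$ be the set of $t\ge1$ for which $\eta_t$ is not moderate. Call $t\in D_j$ \emph{removable} if $\Omega_j(t)$ holds and no $t'\in D_j$ satisfies $5L_j<|t'-t|\le L_{j+1}$. Let $D_{j+1}$ consist of the points of $D_j$ that are not removable. Since $L_{j+1}+2L_j\le2L_{j+1}$, induction shows that the event $\{t\in D_j\}$ depends only on the increments within distance $2L_j$ of $t$. We claim that
\begin{equation}\label{eq:pj}
p_j:=\sup_t\PP(t\in D_j)\le L_j^{-4}.
\end{equation}
For $j=0$, \eqref{eq:moments} gives $p_0\le C\eps^5\le\eps^4$. If $|t-t'|>5L_j$, the two dependence windows are more than $L_j$ apart. The mixing bound and the induction hypothesis give
\[
p_{j+1}\le2L_{j+1}\big(p_j^2+CL_j^{-8}\big)+CL_j^{-7}\le CL_j^{-13/2}\le L_j^{-6}=L_{j+1}^{-4},
\]
which proves \eqref{eq:pj}.

\medskip\noindent\textbf{Step 5: Partitioning the time axis.}
Put $a_j=(3-2^{-j})q$ and $\gamma_j=10^{-j}\gamma_0$, where $\ee^{-\gamma_0}=\tanh(\Delta_0/4)$. Since $L_j$ grows doubly exponentially, for small $\eps_0$ we have
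\begin{equation}\label{eq:scales}
\gamma_jL_{j+1}\ge L_j^{7/5}\qquad\text{for all }j\ge0 .
\end{equation}
Call $I$ \emph{$j$-sound} if one of $\pm P_I$ maps $\cC^\times$ into $\cC^\times_{a_j}$ and contracts $d$ by the factor $\ee^{-\gamma_j|I|}$. A $j$-sound interval is admissible and $(j+1)$-sound. A union of adjacent $j$-sound intervals is $j$-sound.

For each realization we construct partitions $\mathcal P_j$ of $\mathbb Z$ into intervals, called tiles, with the following property:
\begin{equation}\label{eq:tiles}
\text{every tile of $\mathcal P_j$ has length at most $L_j$, and is $j$-sound if it misses $D_j$.}
\end{equation}
Let $\mathcal P_0$ consist of singletons. Then \eqref{eq:tiles} follows from \eqref{eq:cone} and Birkhoff's theorem.

Given $\mathcal P_j$, select a maximal set of removable points of $D_j$ with mutual distances greater than $5L_j$. By removability, these distances exceed $L_{j+1}$. For each selected $t$, merge all tiles that meet $[t-L_{j+1}/4,t+L_{j+1}/4]$ into one tile. It lies within distance $L_{j+1}/3$ of $t$, so the merged tiles are disjoint and have length at most $L_{j+1}$. Keeping all other tiles gives $\mathcal P_{j+1}$.

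By maximality, every removable point lies in a merged tile. An unmerged tile that misses $D_{j+1}$ therefore misses $D_j$, and is $(j+1)$-sound. It remains to show that every merged tile is $(j+1)$-sound.

Split the tile around $t$ into consecutive intervals $I_1,I,I_2$, where $I$ is the union of the old tiles meeting $[t-5L_j,t+5L_j]$. Then $|I|\le13L_j$ and $|I_i|\ge L_j+L_{j+1}/6$ for $i=1,2$. The old tiles in $I_1$ and $I_2$ miss $D_j$, so they are $j$-sound. In each $I_i$, the first tile has image of diameter at most $\Delta_0$, and the other tiles contract it. With suitable signs, $Q_i=\pm P_{I_i}$ thus maps $\cC^\times$ into a subset of $\cC_{a_j}^\times$ of diameter at most
\[
\vartheta=\Delta_0\exp(-\gamma_jL_{j+1}/6).
\]
Apply Lemma \ref{lem:glue} with $P=P_I$, using $\Omega_j(t)$. One of $\pm P_{I_2}P_IP_{I_1}$ sends every $z\in\cC^\times$ to a positive multiple of $v_2+w$, where $v_2\in\cC_{a_j}$, $\ell(v_2)=1$ and
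\[
\|w\|_X\le C\exp\big(2L_j^{5/4}-\gamma_jL_{j+1}/6\big)\le\exp(-\gamma_jL_{j+1}/8).
\]
The last inequality uses \eqref{eq:scales}. For small $\eps_0$, this bound is below $(a_{j+1}-a_j)/(15q^2)=2^{-j}/(30q)$ for every $j$. By \eqref{eq:margin}, the image lies in $\cC_{a_{j+1}}^\times$. By \eqref{eq:metric}, its diameter is at most
\[
C\exp(-\gamma_jL_{j+1}/8)\le\exp(-\gamma_{j+1}L_{j+1}).
\]
Birkhoff's theorem shows that the merged tile is $(j+1)$-sound. This proves \eqref{eq:tiles}.

\medskip\noindent\textbf{Step 6: Conclusion.}
Fix $k\ge1$. By \eqref{eq:pj}, outside an event of probability at most
\[
\sum_{j\ge0}3L_{j+1}p_j\le3\sum_{j\ge0}L_j^{-5/2}\le C\eps,
\]
we have $\operatorname{dist}(k,D_j)>L_{j+1}$ for every $j$. In that case $\{k\}$ is never merged. Choose $j$ with $L_{j+1}\ge k$. Since $D_j$ consists of positive integers, it has no point in $(-\infty,k]$. The tiles of $\mathcal P_j$ that meet $[1,k]$ therefore form a $j$-sound interval $I$ ending at $k$. Hence $z_k=P_Iz_0\in\pm\cC^\times$.
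\hfill$\square$

\subsection{Proof of Theorem \ref{thm:life}}\label{pf:life}
(i) By Lemma \ref{lem:kernel}(ii), every $\eta$ with $|\eta|\le c\eps^{-1/\alpha}$ is moderate. The first claim follows from \eqref{eq:path} with $j=0$ and from \eqref{eq:moments}. Under (A4), each probability in the sum is at most $C\exp(-c\eps^{-2/\alpha})$. Since $2/\alpha=4/(n+5)$, the second claim follows after decreasing $c$.

\medskip\noindent(ii) \textbf{Step 1: Choice of the biases.}
Write $A_*(r)=A(r\omega_*)=\int\ee^{-rs}\rho^2$. For $u\ne0$, put $\nu(u)=\langle\rho,|u|\rangle/\|u\|\le1$. Define
\[
s_i=4^i\eps^{1/\alpha},\qquad \nu_i=c_0\,2^{-(\alpha+1)i}\sqrt\eps,\qquad r_i=K2^{-i}\eps^{-1/\alpha},
\]
with constants $c_0\le1$ and $K\ge1$ to be fixed. Let $N=O(\log(1/\eps))$ be the least integer with $s_N\ge\max s$, and set
\[
\beta=\kappa_+\rho\sum_{i=0}^N\nu_i\,\ee^{1-s/s_i}.
\]
By Lemma \ref{lem:kernel}(ii), $\|\beta\|\le C\sum_i\nu_is_i^{\alpha/2}\le Cc_0\eps\sum_i2^{-i}$. Fix $c_0$ so that $\|\beta\|\le\eps/2$.

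Choose $r_*\ge r_{-1}$ with $A_*(r_*)\le\eps^2\nu_N$. Near a zero of $s$, choose a nonempty open set $U\subset B$ so small that
\[
r_*s\le1\ \text{ on }U,\qquad\|\rho1_U\|\le\eps\nu_N .
\]
Let $\psi\ge0$ be smooth and supported in $U$, with $\|\psi\|=\eps/2$. Put $\cS=\cS_{\beta,\psi}$.

\medskip\noindent\textbf{Step 2: The effect of one increment.}
The map $\cS$ is positively homogeneous, so let $\|u\|=1$ and write $\cS u=g+\psi$. Then $|g|\le|\G u|\le\kappa_+\nu(u)\rho$, and $g=0$ wherever $|\G u|\le\beta$. In particular,
\begin{equation}\label{eq:dead}
\nu(u)\le\nu_i\quad\Longrightarrow\quad g=0\ \text{ on }\{s\le s_i\}\qquad(0\le i\le N).
\end{equation}
For $0\le r\le r_*$, put $w=\ee^{-rs}\cS u$. Restricting to $U$ gives
\begin{equation}\label{eq:wlower}
\|w\|\ge\ee^{-1}\big(\|\psi\|-\kappa_+\|\rho1_U\|\big)\ge\eps/8 .
\end{equation}
Let $|\eta-r\omega_*|\le1$ and $u'=\ee^{\eta\cdot h}\cS u$. Up to a scalar, $u'$ is $w$ times a function lying between two positive constants. Since $\langle\rho,\psi\rangle\le\eps^2\nu_N$, we get
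\begin{equation}\label{eq:nu}
\nu(u')\le\frac C{\|w\|}\int\ee^{-rs}\rho|g|+C\eps\nu_N .
\end{equation}
The constants in the following four consequences do not depend on $K$.

\emph{(a) If $u\ge0$ and $r=r_{-1}$, then $\nu(u')\le\nu_0$.} Here $\G u\ge\kappa_-\nu(u)\rho$, so $\|w\|\ge\kappa_-\nu(u)A_*(2r)^{1/2}-\eps$. With \eqref{eq:wlower}, this gives $9\|w\|\ge\kappa_-\nu(u)A_*(2r)^{1/2}$. By \eqref{eq:nu} and both bounds in Lemma \ref{lem:kernel}(ii),
\[
\nu(u')\le C\frac{A_*(r)}{A_*(2r)^{1/2}}+C\eps\nu_N\le CK^{-\alpha/2}\sqrt\eps+C\eps\nu_N .
\]
This is at most $\nu_0$ when $K$ is large and $\eps$ is small.

\emph{(b) If $0\le i<N$, $\nu(u)\le\nu_i$ and $r=r_i$, then $\nu(u')\le\nu_{i+1}$.} Since $r_is_i=K2^i$, we have $\ee^{-r_is}\le\ee^{1-K2^i}\ee^{-s/s_i}$ on $\{s>s_i\}$. Also $A_*(1/s_i)\le C4^{\alpha i}\eps$. By \eqref{eq:dead}--\eqref{eq:nu},
\[
\nu(u')\le C4^{\alpha i}\ee^{-K2^i}\nu_i+C\eps\nu_N .
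\]
For large $K$ and small $\eps$, each term is at most $\nu_{i+1}/2$, for every $i$. Fix $K$ so that (a) and (b) hold.

\emph{(c) If $\nu(u)\le\nu_N$, then for every $\eta$ we have $u'=\ee^{\eta\cdot h}\psi$ and $\nu(u')\le\nu_N$.} Indeed, $g=0$ by \eqref{eq:dead}, and every nonzero function supported in $U$ has $\nu\le\|\rho1_U\|$.

\emph{(d) If $r=r_*$, then $\nu(u')\le\nu_N$ for every $u$, of any sign.} By \eqref{eq:wlower} and \eqref{eq:nu}, $\nu(u')\le CA_*(r_*)/\eps+C\eps\nu_N\le C\eps\nu_N$. This fact is used only for Corollary \ref{cor:open}.

\medskip\noindent\textbf{Step 3: Waiting for a burst.}
Divide time into blocks of $N+1$ steps. Call a block a \emph{burst} if its increments lie, in order, within distance $1$ of $r_{-1}\omega_*,r_0\omega_*,\dots,r_{N-1}\omega_*$. All iterates are nonnegative and nonzero. By (a)--(c), $\hat u_k$ is a positive multiple of $\ee^{\eta_k\cdot h}\psi$ at every time $k$ after the end of a burst.

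Given $(b_t)$, the blocks are independent. Since $\sum_{i\ge-1}r_i^2\le C\eps^{-2/\alpha}$ and $N=O(\log(1/\eps))$, the Gaussian density shows that a block is a burst with conditional probability at least
\[
\exp\Big(-C\eps^{-2/\alpha}-C\sum_{t\in\text{block}}|b_t|^2\Big).
\]
By (A1) and Fatou's lemma, the sums in the exponent are almost surely bounded along a subsequence of blocks. The Borel--Cantelli lemma then shows that a burst occurs almost surely.

Call a block \emph{quiet} if its sum is at most $\eps^{-2/\alpha}$. By (A1), each block is quiet with probability at least $1-C\eps$. By Markov's inequality, at least half of the first $M$ blocks are quiet with probability at least $1-C\eps$. In that case, the conditional probability that none is a burst is at most
\[
\exp\big(-\tfrac12M\exp(-C_1\eps^{-2/\alpha})\big)
\]
for a constant $C_1$. Take $M=\lceil\exp(2C_1\eps^{-2/\alpha})\rceil$. With probability at least $1-C\eps$, a burst has ended before time $\exp(C\eps^{-2/\alpha})$.

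Finally, Lemma \ref{lem:kernel}(i) gives
\[
\frac{\int_Uu_k}{\int u_k}\le q\,\frac{\int_UM_{\eta_k}\rho}{\int M_{\eta_k}\rho}\le\frac{C\eps}{A(\eta_k)} .
\]
By \eqref{eq:moments}, this is at most $1/4$ with probability at least $1-C\eps$. On that event, $u_k/\int u_k$ is at $L^1$ distance at least $3/2$ from every probability density supported in $U$. This proves (ii).
\hfill$\square$

\subsection{Proof of Corollary \ref{cor:open}}\label{pf:open}
Fix $\eps$ and write $\cS=\cS_{\beta,\psi}$. Repeat the preceding waiting-time argument with blocks of length one, and use (A1). This gives $k_0$ and $\bar r$ such that, for each $k\ge k_0$, the following hold with probability at least $1-C\eps$:
\begin{itemize}
\item some $t\in(k-k_0,k)$ has $|\eta_t-r_*\omega_*|\le1$;
\item all increments in $(k-k_0,k]$ have norm at most $\bar r$;
\item $u_k/\int u_k$ has mass at most $1/4$ in $U$.
\end{itemize}

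By \eqref{eq:wlower} with $r=0$, we have $\|\cS u\|\ge\eps\|u\|/8$. Hence the iterates $\hat u'_j$ of $\cS'$ never vanish if $\eps'\le\eps/16$. Start the recursion for $\cS$ from $\hat u'_{t-1}$. By (d) and (c), it reaches a positive multiple of $\ee^{\eta_k\cdot h}\psi$ at time $k$.

For $|\eta|\le\bar r$, the maps $u\mapsto\ee^{\eta\cdot h}\cS u/\|\ee^{\eta\cdot h}\cS u\|$ are uniformly Lipschitz on the unit sphere. The unit vectors $\hat u'_j/\|\hat u'_j\|$ follow these maps up to an error $O(\eps')$ per step, for at most $k_0$ steps. Here the constants depend on $\eps$ but not on $\cS'$ or $k$. The integral of $\ee^{\eta\cdot h}\psi/\|\ee^{\eta\cdot h}\psi\|$ is bounded below for $|\eta|\le\bar r$. For small $\eps'$, it follows that $\hat u_k'/\int\hat u_k'$ is within $L^1$ distance $1/2$ of a probability density supported in $U$. Hence $\Err_k=1$.

On unit inputs, the arguments of the two ReLUs in \eqref{eq:relu} stay in a bounded interval. On that interval, $t_+$ can be approximated uniformly by finite linear combinations of functions $\tanh(at+a')$. Substitute such a combination and extend by positive homogeneity. This gives the last assertion.
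\hfill$\square$

\subsection{Proof of Theorem \ref{thm:floor}}\label{pf:floor}
All iterates are nonnegative and nonzero. For $u\ge0$ we have $\G u\ge0$, so clipping does not increase the error, and $\|\cS^+u-\G u\|\le2\eps\|u\|$. Proposition \ref{prop:path} therefore applies with $2\eps$ in place of $\eps$.

Let $u\ge0$ be nonzero and let $\eta$ be arbitrary. Put $A=A(\eta)$, $\nu=\langle\rho,u\rangle/\|u\|$ and $w=M_\eta\cS^+u/\|u\|$. The floor gives the first of the following inequalities, and Lemma \ref{lem:kernel}(i) gives the other two:
\[
\langle\rho,w\rangle\ge\eps A,\qquad\langle\rho,w\rangle\ge\kappa_-\nu A-2\eps\sqrt A,\qquad\|w\|\le\kappa_+\nu\sqrt A+2\eps .
\]
Eliminating $\nu$ and then $\eps$, we find
\[
\|w\|\le q\langle\rho,w\rangle/\sqrt A+(2q+2)\eps\le5q\langle\rho,w\rangle/A .
\]
Thus $\langle\rho,\hat u_j\rangle\ge A(\eta_j)\|\hat u_j\|/(5q)$ for every $j\ge1$, whatever happened earlier. We also have
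\[
\kappa_-\langle\rho,\hat u_j\rangle\le\varphi_j\le\kappa_+\langle\rho,\hat u_j\rangle,\qquad\|\chi_j\|\le\sqrt{2\eps}\,\|\hat u_j\| .
\]
Hence $z_j\in\cC^\times$ whenever $A(\eta_j)\ge C\sqrt\eps$. By \eqref{eq:moments}, this fails with probability at most $C\eps$, and \eqref{eq:reduction} completes the proof.
\hfill$\square$

\end{document}
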